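# Crossing the 7/8 threshold of MAX 3-SAT by moderately exponential algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the time needed to approximate MAX 3-SAT slightly better than its polynomial threshold 7/8. Let $\varepsilon=n^{-\kappa}$ for a fixed $\kappa>0$, and let $h\le n$ be the least number of variables meeting all clauses with three literals. For every fixed $\gamma>0$, we give a randomized algorithm with ratio $7/8+\varepsilon$ and running time $\exp(O(n^{\gamma}(1+\varepsilon^3h)))$. The same time suffices for ratio $1/2+\varepsilon$ on MAX E3-LIN. The algorithm rounds a sum-of-squares relaxation. We prove that, in terms of $h$, the exponent 3 cannot be improved for this relaxation.

## 1 Introduction

MAX 3-SAT is one of the few optimum satisfiability problems whose polynomial approximability is known exactly. Ratio 7/8 is achievable [15, 23], and every larger constant ratio is NP-hard [13]. Moderately exponential approximation asks what it costs to cross such a threshold. Following Dantsin et al. [9], Escoffier, Paschos and Tourniaire [10] turn a polynomial ratio $\alpha$ into ratio $\rho$ in time $O^*(2^{n(\rho-\alpha)/(1-\alpha)})$, by enumerating a fraction of the variables. For MAX 3-SAT, ratio $7/8+\varepsilon$ thus costs $O^*(2^{8\varepsilon n})$.

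Later work on ratios close to 1 includes [1, 7]. The recently announced subexponential algorithms for satisfiability [2, 19] extend to sparse MAX 3-SAT [18], and hence, by sampling clauses, to every fixed ratio below 1. They save less than a logarithmic factor in the exponent, however, and so do not affect the range $\varepsilon=n^{-\kappa}$.

In that range, Hsieh, Kothari, Pesenti and Trevisan [14] reach $7/8+\tilde\Omega(n^{-3/4})$ in polynomial time on satisfiable formulas. For MAX E3-LIN, the method of Khot and Naor [16], as extended in [14], gives ratio $1/2+\varepsilon$ in time $O^*(2^{O(\varepsilon^2n)})$. This quadratic exponent is the cost of guessing an assignment that has correlation $\varepsilon$ with the optimum.

We show that the dependence on $\varepsilon$ can be made cubic for both problems (Theorem 1). For MAX 3-SAT, ratio $7/8+n^{-\kappa}$ with $\kappa\le1/3$ is reached in randomized time $\exp(O(n^{1-3\kappa+\gamma}))$, instead of $\exp(O(n^{1-\kappa}))$. The factor $n$ can moreover be replaced by the size $h$ of a smallest set of variables meeting all 3-clauses. For this parameter, the exponent 3 is optimal for the relaxation that we use (Theorem 2).

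The method is again a splitting of the variables, but the parts now depend on the instance. We show that, unless a simple rounding succeeds, the formula contains a dense *piece* that is determined by a few observed variables. Pieces are solved separately and then superposed, so their guessing costs do not multiply.

Several ingredients are borrowed:

- conditioning and reweighting of pseudo-expectations [3, 5];
- trace arguments on tuples of variables, developed for random and semirandom formulas [12, 21];
- rounding with one side chosen at random [4, 16];
- constraining the quadratic part of a formula [14];
- working at a scale where higher additive energies stop growing, an idea reminiscent of [6].

Section 2 fixes notation and simplifies the instance. Section 3 gives three elementary roundings. Section 4 finds a piece, and Section 5 assembles the algorithm. Section 6 proves the integrality gap, and Section 7 lists what remains open.

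## 2 Preliminaries and notations

In MAX 3-SAT, clauses have at most three literals. In MAX E3-LIN, constraints are parity equations on exactly three variables. Both problems may be weighted. Variables take values $\pm1$, with $1$ for true. We omit factors polynomial in the input size, $\log$ is the natural logarithm, $\gamma>0$ is a small constant, and $n$ is large.

A *pseudo-expectation* of degree $\Delta$ is a linear functional $\tilde E$ on polynomials of degree at most $\Delta$, reduced by $x_i^2=1$, with $\tilde E1=1$ and $\tilde Eq^2\ge0$. We use the following standard properties, always at degrees below a small constant times $\Delta$.

- Polynomials behave as vectors with inner product $\tilde E[qq']$.
- Nonnegative univariate polynomials and nonnegative binary forms are sums of squares. This gives Jensen's and Hölder's inequalities for the powers of one polynomial.
- On a few variables, $\tilde E$ is a true distribution. We may condition on their values, or reweight $\tilde E$ by a sum of squares.
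- If the coefficients of $Z$ have $\ell_1$-norm $z$, then $z\pm Z$ is a sum of squares.
- Independent copies give a pseudo-expectation, with degree counted per copy. In particular, multiplying the moments of several pseudo-expectations gives a pseudo-expectation.

**Fact 1** ([8]). Let $q$ be a multilinear quadratic form. Let $\mathrm{sdp}(q)$ be its maximum when variables are replaced by vectors of norm at most 1, and products by inner products. In randomized polynomial time one can find $u\in\{\pm1\}^n$ with $q(u)=\Omega(\mathrm{sdp}(q)/\log n)$.

**Fact 2** ([15, 23]). The Karloff–Zwick rounding satisfies each clause with probability at least $7/8$ times its value in their relaxation. For clauses with at most two literals, the factor is at least $0.878$.

Until Theorem 1, the instance is a list of $m$ clauses, with $n^6\le m\le 2n^6$, each on three distinct variables. Let $\deg(v)$ be the fraction of clauses containing $v$. The fraction of satisfied clauses is $7/8+F/8$, where $F=f_1+f_2+f_3$ and $f_1,f_2,f_3$ are the averages over clauses of
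$$\ell_1+\ell_2+\ell_3,\qquad -(\ell_1\ell_2+\ell_1\ell_3+\ell_2\ell_3),\qquad \chi=\ell_1\ell_2\ell_3 .$$
As $F$ is multilinear, a point of $[-1,1]^n$ can be rounded to an assignment without loss. We assume that $n^{-1/3}\le\varepsilon\le n^{-10\gamma}$ and that some assignment $x^*$ has $F(x^*)\ge1-\varepsilon$. Our task is to find a point with $F\ge\varepsilon/\log^2n$.

**Reduction 1.** Apply Fact 1 to $q=x_0f_1+f_2$, and normalize the output to $(1,u)$. Since $8F(u/2)+F(-u)=3q(1,u)$, we are done if $\mathrm{sdp}(q)\ge\varepsilon$. Otherwise, evaluating $q$ at $(\pm1,x^*)$ and $(1,x^*/2)$ gives $\pm f_1+f_2\le\varepsilon$ and $2f_1+f_2\le4\varepsilon$ at $x^*$. Together with $F\ge1-\varepsilon$ and $f_3\le1$, this yields
$$|g(x^*)|\le6\varepsilon\quad\text{for } g\in\{f_1,\,f_2,\,1-f_3\}.\tag{1}$$

**Reduction 2.** Greedily find at most $3h$ variables meeting all clauses. Distribute them at random among three parts $A,B,C$, and distribute the other variables between $A$ and $B$. A clause meets all three parts with probability at least $2/27$. So we may assume that a fraction at least $1/20$ of the clauses do.

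We call these clauses *edges*, and we call the variables of $C$ *colors*. An edge $e=(a,b,c)$ has $\chi_e=\sigma_ex_ax_bx_c$ for a sign $\sigma_e$. Let $P$ be the uniform distribution on edges, and let $\mu$ denote its marginal on each part. The *field* of a color is
$$X_c=E_P[\sigma_ex_ax_b\mid c].$$
We fix the parameters
$$\varepsilon_1=\varepsilon n^{\gamma},\quad \delta=\varepsilon n^{4\gamma},\quad L=\lceil\varepsilon^3hn^{9\gamma}\rceil,\quad K=L/\delta,\quad T_1=2\lceil Ln^{2\gamma}\rceil .$$

A color is *regular* if $\mu(c)\ge\max(1/|C|,\deg(c))/\log^3n$. Irregular colors have total mass at most $4/\log^3n$. An edge is *light* if both $P(c\mid a)$ and $P(c\mid b)$ are at most $K\mu(c)$.

A *pair* $k$ is a clause together with two of its variables that both lie in $A$, both lie in $B$, or are both regular colors. It has weight $w_k=1/m$. Its polynomial $Z_k$ is $x_vx_{v'}$ in the first two cases and $X_cX_{c'}$ in the third. The *bias* of $\tilde E$ is $\sum_kw_k(\tilde EZ_k)^2$.

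Our relaxation asks for a pseudo-expectation $\tilde E_0$, of degree $\Delta$ equal to a large constant times $T_1$, such that
$$\tilde E_0\,g^{2T_1}\le(7\varepsilon)^{2T_1}\quad\text{for } g\in\{f_1,\,f_2,\,1-f_3\}.\tag{2}$$
By (1), the feasible region contains a ball of radius $n^{-O(\Delta)}$ near the point mass at $x^*$. The ellipsoid method therefore finds an exactly feasible point in time $n^{O(\Delta)}$.

We call $\tilde E$ *admissible* if its degree is at least $T_1$ and $|\tilde Eg|\le9\varepsilon$ for these three polynomials $g$. In that case $E_P[1-\tilde E\chi_e]\le180\varepsilon$.

## 3 First roundings

### 3.1 Using biased variables

**Lemma 1.** *Given an admissible $\tilde E$ of bias at least $\varepsilon_1/3200$, we can find a point with $F\ge\varepsilon$.*

*Proof.* Put $z_v=\tilde Ex_v$ and $\Xi=\sum_v\deg(v)z_v^2$. In every clause, $|\tilde E\ell_1\ell_2-\tilde E\ell_3|\le1-\tilde E\chi$. Also,
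$$|\tilde E[X_cX_{c'}-x_cx_{c'}]|\le\tilde E[1-x_cX_c]+\tilde E[1-x_{c'}X_{c'}].$$
By regularity, these errors have total weighted sum $O(\varepsilon\log^3n)$ over the pairs. Hence the bias is at most $2\Xi+O(\varepsilon\log^3n)$, and $\Xi=\Omega(\varepsilon_1)$.

Let $q(u)$ be the average over clauses of $\ell_1(z)\ell_2(u)\ell_3(u)$ plus its two cyclic shifts. Then $\tilde Eq(x)\ge\Xi-O(\varepsilon)$. With $t=\log^{-2}n$, Fact 1 gives $u$ such that $f_2(u)+tq(u)=\Omega(t\Xi/\log n)$. The average of $F$ at the two points $tz\pm u/2$ is
$$F(tz)+\tfrac14\big(f_2(u)+tq(u)\big).$$
Finally, $F(tz)\ge-9\varepsilon-2t^2\Xi$. The average is thus $\Omega(\Xi/\log^3n)\ge\varepsilon$. □

### 3.2 Fixing the colors

A *scheme* consists of a random $y\in[-1,1]^C$, supported on the regular colors, together with random vectors $u_a,v_b$ of norm at most 2. Its *gain* and *loss* are
$$\Gamma=E\,E_P[\sigma_e\langle u_a,v_b\rangle y_c],\qquad \Pi=\sum_kw_k|Ez_k|,$$
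where $z_k$ is $\langle u_a,u_{a'}\rangle$, $\langle v_b,v_{b'}\rangle$ or $y_cy_{c'}$, according to the pair $k$.

**Lemma 2.** *If $\Gamma\ge\varepsilon\log^3n$ and $\Pi\le\Gamma/\log^2n$, then from polynomially many samples of $y$ we find, with high probability, a point with $F\ge\varepsilon$.*

*Proof.* For scalar $u,v$ and independent random signs $s,s'$, the mean of $F(su,s'v,ss'y)$ is
$$\Theta(u,v,y)+f_2(u)+f_2(v)+f_2(y).$$
Here $\Theta$ is the contribution of the edges to $f_3$, and $f_2$ is restricted to one part at a time. For fixed $y$, apply Fact 1 to the first three terms. The expected result is at least $\Omega((\Gamma/20-\Pi)/\log n)-\Pi\ge2\varepsilon$. Since $F$ is bounded, repetition concludes. □

From now on, $q$ denotes an odd integer between $20\log n$ and $20\log n+2$. We use the inequality $1-t^q\le q(1-t)$, valid on $[-1,1]$.

**Lemma 3.** *Let $\tilde E$ be admissible, with bias below $\varepsilon_1/3200$. Suppose that the edges that are not light and have a regular color have mass at least $1/\log^3n$. Then we can find a point with $F\ge\varepsilon$.*

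*Proof.* By symmetry, assume that half of this mass comes from edges with $c\in N(a)$, where $N(a)$ is the set of regular colors with $P(c\mid a)>K\mu(c)$. We have
$$|N(a)|\le|C|\log^3n/K\le d:=\varepsilon^{-2}n^{-4\gamma}.$$
Raise all moments of $\tilde E$ to the power $q$, and regard polynomials as vectors for the resulting functional. Take independent random signs $y_c$ on the regular colors, and put
$$v_b=x_b,\qquad u_a=\frac{1}{\sqrt d\,\log n}\sum_{c\in N(a)}y_cx_ax_c .$$
By Hoeffding's inequality in Hilbert space [20], all $\|u_a\|\le1$ except with probability $n^{-\omega(1)}$. In the exceptional case, set the vectors to zero. Up to negligible errors,
$$\Gamma=\frac{E_P[\mathbf 1_{c\in N(a)}(\tilde E\chi_e)^q]}{\sqrt d\,\log n}=\Omega(\varepsilon n^{2\gamma}/\log^4n).$$
Every pair has $|Ez_k|\le|\tilde EZ_k|^q$. So $\Pi$ is at most the bias, and Lemma 2 applies. □

## 4 Finding a piece

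An *observation* $D$ of colors $c_1,\dots,c_l$ is produced as follows. Draw independent edges $e_i\sim P(\cdot\mid c_i)$, then draw values for their endpoints in $A\cup B$ according to $\tilde E$. We write $\nu$ for the law of $D$, and $\tilde E[\cdot\mid D]$ for the conditioned functional.

**Proposition 1.** *Let $\tilde E$ be admissible, and let $\mathcal G$ be a set of light edges with $P(\mathcal G)\ge1-1/\log^2n$. In time $n^{O(Ln^\gamma)}$ we can find sets $A',B',C'$ of variables occurring in $\mathcal G$, a list of at most $Ln^\gamma$ colors, and a law $\nu'$ on the observations of this list, with the following properties. Put $v=P(A'\times B'\times C')$, $\alpha=\max(\mu(A'),\delta)$ and $\beta=\max(\mu(B'),\delta)$. Then:*

*(a) $v=\Omega(\mu(C'))$ and $v\ge n^{-\gamma}\delta\sqrt{\alpha\beta}$;*

*(b) $E_{D\sim\nu'}|\tilde E[X_c\mid D]|\ge1-O(\varepsilon\log n)$ for every $c\in C'$;*

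*(c) $\mathrm{KL}(\nu'\|\nu)\le\varepsilon Ln^\gamma$.*

Property (a) says that the piece is dense and not too small. Property (b) says that it is determined by the observation. Property (c) says that $\nu'$ is close to the natural law. The rest of this section proves the proposition.

### 4.1 Counting relations

Call a color *allowed* if $P(\mathcal G\mid c)\ge1-1/\log n$. The other colors have mass at most $1/\log n$, and within this section we reset their fields to zero.

For a tuple $s$ of colors, let $X_s=\prod_iX_{s_i}$. For even $p$ and $T$, define
$$M_p(T)=E_{s\sim\mu^T}(\tilde EX_s)^p,\qquad \omega_p(T)=M_p(T)^{1/T}.$$
Let $\tilde E^p$ act on $p$ independent copies of $x$. Let $W_s$ be the product of the $p$ copies of $X_s$, and put $W=E_\mu W_c$. Then $M_p(T)=\tilde E^pW^T$, so $\omega_p(T)$ is nondecreasing in even $T$.

**Lemma 4.** *Let $\Omega$ be a set of states $U$, each with a monomial $x_U$, and let $\pi,\pi'$ be distributions on $\Omega$. Let $Q\ge0$ be a measure on triples $(U,V,s)$, with $s\in C^t$, such that*
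$$\textstyle\sum_VQ(U,V,s)\le\Lambda\,\pi(U)\mu^t(s),\qquad\sum_UQ(U,V,s)\le\Lambda'\pi'(V)\mu^t(s).$$
*Let $k$ be a power of two. Assume that the degree of $\tilde E$ exceeds a large constant times $k$ times the reduced degree of each $x_Ux_V$ and $X_s$ in the support of $Q$. Then*
$$\Big(\sum Q(U,V,s)\,(\tilde E[x_Ux_VX_s])^p\Big)^{2k}\le|\Omega|\,(\Lambda\Lambda')^k\,M_p(2kt).$$

*Proof.* Let $w_U$ be the product of the $p$ copies of $x_U$, and define the matrix
$$\mathbf B_{UV}=\sum_sQ(U,V,s)\,w_Uw_VW_s\big/\sqrt{\pi(U)\pi'(V)} .$$
The sum in parentheses equals $\tilde E^p[\sqrt\pi^{\top}\mathbf B\sqrt{\pi'}]$. By repeated Cauchy–Schwarz, its $2k$-th power is at most $\tilde E^p\,\mathrm{tr}(\mathbf B\mathbf B^\top)^k$.

Expand the trace over closed walks. The factors $w_U$ cancel. A walk with labels $s^1,\dots,s^{2k}$ contributes its weight times $(\tilde EX_{s^1}\cdots X_{s^{2k}})^p$, which is nonnegative. We may thus drop the requirement that the walk be closed. Summing over the successive states, each step contributes at most $\Lambda\mu^t(s^i)$ or $\Lambda'\mu^t(s^i)$. There are $|\Omega|$ starting states. □

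Let $p_0$ be the largest power of two not exceeding $1/(7200\varepsilon)$.

**Lemma 5.** *If $p\le p_0$ is even and $T$ is a power of two with $L\log n\le T\le Ln^\gamma$, then $\omega_p(T)\ge\delta/100$.*

*Proof.* A state is a tuple $U=(v_1,\dots,v_L)$ of variables of $A\cup B$, and $x_U$ is their product. Under $\pi=\pi'$, the $v_i$ are independent, each drawn from the average of the marginals on $A$ and $B$. Choose a random index $i$ and an edge $e\sim P(\cdot\mid v_i)$, of color $c$. Obtain $V$ by replacing $v_i$ with the other endpoint of $e$. This chain is reversible.

Let $Q$ be the law of $(U,V,c)$ restricted to the following event: $e\in\mathcal G$, $c$ is allowed, and $\sum_{l\ne i}P(c\mid v_l)\le10L\mu(c)$. By Markov's inequality, this event has probability at least $0.9-o(1)$. On it, $\sum_lP(c\mid v_l)\le(K+10L)\mu(c)$. So we may take $\Lambda=\Lambda'=11/\delta$.

For the original fields,
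$$E_P\tilde E[\sigma_ex_ax_bX_c]=E_\mu\tilde EX_c^2\ge(E_P\tilde E\chi_e)^2\ge1-360\varepsilon .$$
Hence $(\tilde E[x_ax_bX_c])^p\ge1/2$ with probability at least $0.9$. The sum in Lemma 4 is therefore at least $1/3$. With $2k=T$, we obtain $\omega_p(T)\ge(\delta/33)\,n^{-L/T}\ge\delta/100$. □

### 4.2 Choosing a scale

Write $\lg$ for the logarithm in base $n$. Until Section 4.4, divergences are also taken in base $n$. Fix a large power of two $r\ge8/\gamma$, and put $R=r^{11}$ and $\eta=R^{-R-1}$. In error terms involving $r$ or $R$, the implied constants are absolute.

Let $T^{(0)}$ be the least power of two above $L\log^2n$. Put $T^{(i)}=(2R)^iT^{(0)}$ and $p_i=\eta^ip_0$. By Lemma 5, the numbers $\omega_{p_i}(T^{(i)})$ lie in $[1/n,1]$. For some $i<1/\eta$, the next number of this sequence is thus at most $n^\eta$ times the current one. Set
$$T=T^{(i)},\qquad p=p_{i+1},\qquad n^{-\lambda}=\omega_{p_i}(T).$$
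Then $p=\Theta(1/\varepsilon)$, $T=O(L\log^2n)$, $n^{-\lambda}\ge\delta/100$, and
$$\omega_p(T')\le n^{\eta-\lambda}\quad\text{for all even }T'\le2RT.\tag{3}$$

Define $\vartheta$ by $\vartheta^{p_i}=n^{-\lambda T}/2$. Call $s\in C^T$ a *relation* if $|\tilde EX_s|\ge\vartheta$, and let $\mathcal R$ be the set of relations. Then
$$\mu^T(\mathcal R)\ge n^{-\lambda T}/2,\qquad\vartheta^p\ge n^{-2\eta T}.\tag{4}$$

From now on, $s$ is drawn from $\mu^T$ conditioned on $\mathcal R$. This law is exchangeable and uses only allowed colors. Let $\phi_t$ be the expected divergence from $\mu$ of $s_t$ given its predecessors. It is nondecreasing in $t$ and lies in $[0,7]$. Hence some $j\in\{T/R,\dots,T/R^R\}$ satisfies $\phi_{T-j/R+1}-\phi_{T-j+1}\le7/R$. Note that $\eta T\le j/R$ and $L=o(j)$.

Write $s=(Y,S)$, where $S$ consists of the last $j$ colors. Let $\pi_Y$ be the common law of these colors given $Y$. By the chain rule,
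$$E_Y\mathrm{KL}(S|Y\,\|\,\pi_Y^j)=\sum_{t>T-j}(\phi_t-\phi_{T-j+1})\le14j/R.\tag{5}$$
Extend $\pi_Y$ to edges by drawing $e\sim P(\cdot\mid c)$. For a variable $v$ of any part, let $\varphi(v)=\pi_Y(v)/\mu(v)\le n^7$ be the density of its marginal.

### 4.3 Density and size

The next lemma compares the mass of the likely colors with the mass of their endpoints.

**Lemma 6.** *For random $Y$ and $e\sim\pi_Y$,*
$$E\big[2\lg^+\varphi(c)-\lg^+\varphi(a)-\lg^+\varphi(b)\big]\le2\lambda+O(1/R).$$

*Proof.* Given $(Y,S)$, draw one edge for each color of $S$, with endpoint tuples $U\in A^j$ and $V\in B^j$. Condition on the event
$$|\tilde E[x_Ux_VX_Y]|\ge(1-1/p)\vartheta .$$
A signed average of these moments equals $\tilde EX_s$, so the event has probability at least $\vartheta/p$. Moreover $\log(p/\vartheta)=o(j)$.

Put $Z=\lg(\Pr[Y\mid U]/\mu^{T-j}(Y))$, and define $Z'$ likewise with $V$. Both are $O(T)$ in absolute value. So there are numbers $z,z'$ with $z+z'\le E[Z+Z']+2$ such that $Z\le z$ and $Z'\le z'$ hold together with probability $\Omega(T^{-2})$.

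Apply Lemma 4 to the law of $(U,V,Y)$ restricted to this event, with $k=R$, $\Lambda=n^z$ and $\Lambda'=n^{z'}$. By (3) and (4),
$$E[Z+Z']\ge2(T-j)\lambda-O(j/R).$$
On the other hand, $EZ=I(U;Y)+\mathrm{KL}(Y\|\mu^{T-j})$. Here
$$I(U;Y)\le E\,\mathrm{KL}(U|Y\,\|\,\mu^j),\qquad \mathrm{KL}(Y\|\mu^{T-j})\le\lambda T+1-E\,\mathrm{KL}(S|Y\,\|\,\mu^j),$$
the second inequality by (4) and the chain rule. Therefore
$$2E\,\mathrm{KL}(S|Y\,\|\,\mu^j)-E\,\mathrm{KL}(U|Y\,\|\,\mu^j)-E\,\mathrm{KL}(V|Y\,\|\,\mu^j)\le2\lambda j+O(j/R).$$

The first expectation is at least $jE\lg\varphi(c)\ge j\big(E\lg^+\varphi(c)-o(1)\big)$. The second equals
$$E\,\mathrm{KL}(U|Y\,\|\,\pi_Y^j)+E\sum_i\lg\varphi(U_i).$$
By (5) and data processing, its first term is $O(j/R)$. By Pinsker's inequality, the conditioning of the edges changes their marginals by $o(1)$ on average. So its second term is at most $j\big(E\lg^+\varphi(a)+o(1)\big)$. The third expectation is treated in the same way. □

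Given $Y$, call an allowed color $c$ *crowded on $A$* if
$$P\big(e\in\mathcal G\text{ and }\varphi(a)>n^{2/r}/\delta\;\big|\;c\big)\ge1/\log n .$$
Define crowded on $B$ likewise.

**Lemma 7.** *For random $Y$, a color $c\sim\pi_Y$ is crowded with probability at most $2/r^2+o(1)$.*

*Proof.* We treat side $A$. For $a_1,\dots,a_L\in A$, consider the set
$$\mathcal C(a_1,\dots,a_L)=\Big\{c:\sum_lP(c\mid a_l)\ge n^{1/r}K\mu(c)\Big\}.$$
It has mass at most $\delta n^{-1/r}$, and there are at most $n^L$ such sets.

For each $Y$, one of these sets contains all the crowded colors. Indeed, draw the $a_l$ independently from $\pi_Y$. Let $\xi_l=P(c\mid a_l)/(K\mu(c))$ if this is at most 1, and $\xi_l=0$ otherwise. Edges of $\mathcal G$ are light, so for crowded $c$ the sum of the $\xi_l$ has mean at least $n^{2/r}/\log n$. Chernoff's bound and a union bound over $c$ prove the claim.

Now fix such a set $\mathcal C$ and $i=j/r^2$ positions. Put $W_{\mathcal C}=E_\mu[\mathbf 1_{\mathcal C}(c)W_c]$. The relations having colors of $\mathcal C$ at these positions have $\mu^T$-measure at most
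$$\vartheta^{-p}\,\tilde E^p[W_{\mathcal C}^{\,i}W^{T-i}]\le\vartheta^{-p}\mu(\mathcal C)^iM_p(T-i).$$
By (3) and (4), their probability under our law is at most $2\cdot100^i\,n^{3\eta T-i/r}$. Summing over the $n^L2^j$ choices gives $o(1)$. Thus, with probability $1-o(1)$, fewer than $j/r^2$ colors of $S$ are crowded on $A$. □

Call an edge *useful* if it lies in $\mathcal G$, if $\varphi(a)$ and $\varphi(b)$ are at most $n^{2/r}/\delta$, and if
$$2\lg^+\varphi(c)-\lg^+\varphi(a)-\lg^+\varphi(b)\le2\lambda+1/r .$$
The left side is at least $-14$. By Lemma 6, this inequality therefore holds with probability at least $1/(20r)$. By Lemma 7, an edge is useful with probability at least $1/(30r)$.

Using (5) and Markov's inequality, fix $Y$ such that useful edges have $\pi_Y$-mass at least $1/(60r)$ and
$$\mathrm{KL}(S|Y\,\|\,\pi_Y^j)=O(rj/R).\tag{6}$$

The *type* of an edge is the triple $(\tau_A,\tau_B,\tau_C)$ of the numbers $\lceil r\lg^+\varphi\rceil$ at $a,b,c$. The useful edges of some type have $\pi_Y$-mass at least $2\psi$, where $\psi=\Theta(r^{-4})$ is a power of two. Fix this type. Let $A'$ and $B'$ be the sets of endpoints of these edges. Let $\mathcal D$ be the set of colors at which they have conditional probability at least $\psi$. Then $\pi_Y(\mathcal D)\ge\psi$.

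From the definitions,
$$\alpha\le n^{(3-\tau_A)/r},\qquad \beta\le n^{(3-\tau_B)/r},\qquad 2\tau_C-\tau_A-\tau_B\le2\lambda r+3 .$$
Consequently, every $C'\subseteq\mathcal D$ satisfies
$$v\ge\psi\mu(C')\ge\psi\,\pi_Y(C')\,n^{-\tau_C/r}\ge\psi\,\pi_Y(C')\,n^{-5/r}\,\frac{\delta}{100}\sqrt{\alpha\beta}.\tag{7}$$

### 4.4 Decoding the colors

Put $t=\psi j/2$ and $\zeta=n^{-1/r}$. Given $Y$, with probability at least $\psi/2$ the tuple $S$ has at least $t$ colors in $\mathcal D$. By (6) and data processing, the tuples $S$ with this property and with $(Y,S)\in\mathcal R$ have $\pi_Y^j$-measure $n^{-O(t/r^2)}$.

Choose the best set of $t$ positions, and fix the colors at all other positions. Together with $Y$, these colors form a tuple $Y'$. Put $\bar W=E_{c\sim\pi_Y}[\mathbf 1_{\mathcal D}(c)W_c]$. Then
$$\tilde E^p[W_{Y'}\bar W^t]\ge\vartheta^p\,2^{-j}\,n^{-O(t/r^2)}\ge\zeta^t .$$
By Cauchy–Schwarz, $\tilde E^p\bar W^{2t}\ge\zeta^{2t}$.

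All moments of $\bar W$ are nonnegative. So, with $N=\lceil6t/\zeta\rceil$,
$$\tilde E^p(1+\bar W)^N\ge\binom N{2t}\zeta^{2t}\ge9^t>(1+\zeta/4)^N .$$
One of the $N$ successive factors must increase the pseudo-expectation by a ratio greater than $1+\zeta/4$. By averaging, there are colors $c_1,\dots,c_l$, with $l<N$, such that $J=\prod_i(1+W_{c_i})$ satisfies
$$\tilde E^p[J\bar W]\ge(\zeta/4)\,\tilde E^pJ,\qquad \tilde E^pJ\ge1 .$$

For an observation $D$ of these colors, let $\xi_i(D)$ be the observed value of $\sigma_ex_ax_b$ on the $i$-th edge. Let $m_c(D)=\tilde E[X_c\mid D]$. Draw $(D_1,\dots,D_p)$ with density proportional to
$$\prod_i\Big(1+\prod_{u\le p}\xi_i(D_u)\Big)$$
with respect to $\nu^p$. This density is at most $2^N$. For an independent $c\sim\pi_Y$, the previous inequality reads
$$E\Big[\mathbf 1_{\mathcal D}(c)\prod_um_c(D_u)\Big]\ge\zeta/4.\tag{8}$$

Let $\theta_u(c)$ be the expectation of $1-|m_c(D_u)|$ given $D_1,\dots,D_{u-1}$. The product $\prod_u|m_c(D_u)|/(1-\theta_u(c))$, with $0/0=0$, has mean at most 1. Hence the event $\sum_u\theta_u(c)>\log(8/\zeta)$ contributes at most $\zeta/8$ to (8). For a uniformly random $u$, it follows that with probability at least $\zeta/16$,
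$$c\in\mathcal D\quad\text{and}\quad\theta_u(c)\le2\log(8/\zeta)/p.\tag{9}$$

By the chain rule, the law of $D_u$ given its predecessors has divergence at most $N/p$ from $\nu$ on average. This divergence exceeds $32N/(\zeta p)$ with probability at most $\zeta/32$. We can therefore fix $u$ and $D_1,\dots,D_{u-1}$ such that:

- the conditional law $\nu'$ of $D_u$ has divergence at most $32N/(\zeta p)$ from $\nu$;
- the set $C'$ of colors satisfying (9) has $\pi_Y(C')\ge\zeta/32$.

Since $p=\Theta(1/\varepsilon)$ and $N=O(Ln^{1/r}\log^2n)$, properties (b) and (c) hold. Property (a) follows from (7).

All these objects can be found by exhaustive search in time $n^{O(N)}$. The $p$ observations need not be enumerated jointly: $\nu'$ depends only on $u$ and on the $l$ signs $\prod_{u'<u}\xi_i(D_{u'})$, and it is computed by convolutions on $\{\pm1\}^l$. This proves Proposition 1. □

## 5 Superposing the pieces

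### 5.1 Controlling the loss

The law $\nu'$ could bias many pairs and so create a large loss. We show that, whenever this happens, we make progress towards the hypothesis of Lemma 1.

Let $\mathcal K$ be a set of pairs, each with a sign, of total weight $w(\mathcal K)\le\varepsilon_1/2$. Put
$$G_{\mathcal K}=1+\varepsilon_1^{-1}\sum_{k\in\mathcal K}\pm w_kZ_k .$$
Both $G_{\mathcal K}-1/2$ and $3/2-G_{\mathcal K}$ are sums of squares. We call $\mathcal K$ *good* if
$$\tilde E_0G_{\mathcal K}^{T_1}\ge\exp\big(T_1w(\mathcal K)/(20\varepsilon_1)\big).$$
The empty set is good.

For good $\mathcal K$, let $\tilde E_{\mathcal K}$ be $\tilde E_0$ reweighted by $G_{\mathcal K}^{T_1-1}$. The normalized weight is at most $(3/2)^{T_1}$. So (2) and Jensen's inequality show that $\tilde E_{\mathcal K}$ is admissible.

If $w(\mathcal K)\ge\varepsilon_1/4$, Hölder's inequality gives
$$\tilde E_{\mathcal K}G_{\mathcal K}\ge(\tilde E_0G_{\mathcal K}^{T_1})^{1/T_1}\ge1+1/80 .$$
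Then $\sum_{k\in\mathcal K}w_k|\tilde E_{\mathcal K}Z_k|\ge\varepsilon_1/80$. By Cauchy–Schwarz, the bias is at least $\varepsilon_1/3200$.

Suppose instead that the bias of $\tilde E=\tilde E_{\mathcal K}$ is smaller, so that $w(\mathcal K)<\varepsilon_1/4$. Call a pair *exceptional* if it belongs to $\mathcal K$ or has $|\tilde EZ_k|\ge1/4$. The exceptional pairs have total weight at most $\varepsilon_1$.

**Lemma 8.** *In this situation, let $\nu'$ be given by Proposition 1. Either the non-exceptional pairs with $|E_{\nu'}\tilde E[Z_k\mid D]|\ge1/2$ have weight at most $\varepsilon^2n^\gamma$, or we can find a good set larger than $\mathcal K$.*

*Proof.* Put $\tau=\varepsilon Ln^\gamma$. If $\tau\le1/200$, Pinsker's inequality shows that there is no such pair.

Otherwise, put $t=20(\tau+1)$. The observations whose density with respect to $\nu$ exceeds $e^t$ have $\nu'$-mass at most $1/20$. Condition $\nu'$ on their complement, and average $\tilde E[\cdot\mid D]$ over the resulting law. This gives a reweighting $\tilde E'=\tilde E[H\,\cdot]$, where $H$ and $2e^t-H$ are nonnegative combinations of indicators of partial assignments. The pairs in question satisfy $|\tilde E'Z_k|\ge0.4$.

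Suppose that their weight exceeds $\varepsilon^2n^\gamma$. Since $\varepsilon_1t/T_1=\Theta(\varepsilon^2)$, we can select a set $\mathcal K'$ of them with weight $\xi\varepsilon_1$, where $20(t+2)/T_1\le\xi\le1/4$. Give each selected pair the sign of $\tilde E'Z_k$. With $G=G_{\mathcal K}$ and $G'=G_{\mathcal K'}-1$, we have $\tilde E'G'\ge0.4\xi$.

For even $T_1$, the form $(a+b)^{T_1}-a^{T_1}-T_1a^{T_1-1}b$ is a sum of squares. Apply this with $a=(1+\xi/8)G$ and $b=G'-\xi G/8$. Since $\tilde E'a\ge1/2$ and $\tilde E'b\ge0$,
$$\begin{aligned}\tilde E_0(G+G')^{T_1}&\ge\tfrac12e^{-t}\,\tilde E_0[H(G+G')^{T_1}]\\&\ge\tfrac12e^{-t}(1+\xi/8)^{T_1-1}\,\tilde E_0[G^{T_1-1}]\;\tilde E'[a+T_1b]\\&\ge\tfrac16e^{-t}(1+\xi/8)^{T_1-1}\,\tilde E_0G^{T_1}\;\ge\;e^{T_1\xi/20}\,\tilde E_0G^{T_1}.\end{aligned}$$
Hence $\mathcal K\cup\mathcal K'$ is good. □

### 5.2 The algorithm

**Algorithm 1.** Apply Reductions 1 and 2, solve (2), and set $\mathcal K=\emptyset$. Then proceed as follows.

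i) Put $\tilde E=\tilde E_{\mathcal K}$. If Lemma 1 or Lemma 3 applies, return its output. Otherwise, start with no pieces, all variables alive, and all loads zero.

ii) Let $\mathcal G$ be the set of light edges with a regular color and three live variables. Obtain a piece $(A',B',C',\nu')$ from Proposition 1. If Lemma 8 gives a larger good set, replace $\mathcal K$ by it and return to step i).

iii) Record the piece, with scales $\theta_A=\sqrt{\min(\alpha,\beta)/\alpha}$ and $\theta_B=\sqrt{\min(\alpha,\beta)/\beta}$. Add $\theta_A^2$ to the loads in $A'$ and $\theta_B^2$ to the loads in $B'$. Kill the colors of $C'$ and all variables of load at least 1. The *cost* of the piece is $\mu(C')+2\min(\alpha,\beta)$. If the total cost is below $1/\log^3n$, return to step ii).

iv) For each piece, draw a random sign $s$ and $q$ independent observations $D_1,\dots,D_q\sim\nu'$. Put $y_c=s\prod_l\operatorname{sgn}\tilde E[X_c\mid D_l]$ for $c\in C'$. Put $y_c=0$ for colors in no piece. Apply Lemma 2 to this random $y$. ■

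**Proposition 2.** *Under the assumptions of Section 2, Algorithm 1 finds, with high probability, a point with $F\ge\varepsilon/\log^2n$. It runs in time $\exp(O(n^{12\gamma}(1+\varepsilon^3h)))$.*

*Proof.* There are at most $3m$ restarts, and at most $n$ pieces between two restarts. Each operation takes time $n^{O(T_1)}$, which gives the running time.

The mass of the killed variables is at most the total cost. So $P(\mathcal G)\ge1-6/\log^3n$ in step ii), and Proposition 1 applies. It remains to exhibit the vectors required by Lemma 2.

For each piece, regard polynomials as vectors for the functional whose moments are the products of those of $\tilde E[\cdot\mid D_1],\dots,\tilde E[\cdot\mid D_q]$. Use mutually orthogonal spaces for different pieces. Let $u_a$ be the sum of $s\theta_Ax_a$ over the pieces containing $a$. Let $v_b$ be the sum of $\theta_Bx_b$ over the pieces containing $b$. Loads never exceed 2, so these vectors have norm at most $\sqrt2$.

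*Gain.* The signs $s$ cancel all terms that involve two different pieces. One piece contributes
$$\theta_A\theta_B\sum_{e\in A'\times B'\times C'}P(e)\,t_e^q,\qquad t_e=E_{\nu'}\big[\sigma_e\tilde E[x_ax_b\mid D]\operatorname{sgn}\tilde E[X_c\mid D]\big].$$
By (b), the mean of $1-t_e$ over all edges of a color $c\in C'$ is $O(\varepsilon\log n)$. By (a), the contribution is therefore at least
$$\theta_A\theta_B\big(v-O(\varepsilon\log^2n)\,\mu(C')\big)\ge\theta_A\theta_Bv/2 .$$
We have $\theta_A\theta_B=\min(\alpha,\beta)/\sqrt{\alpha\beta}\ge\sqrt\delta$. So the contribution is at least $n^{-\gamma}\delta\min(\alpha,\beta)/2$, and it is also $\Omega(\sqrt\delta\,\mu(C'))$. It is thus $\Omega(n^{-\gamma}\delta)$ times the cost, and at least $\varepsilon^2n^{7\gamma}/2$. If $I$ pieces are recorded, then
$$\Gamma=\Omega(\varepsilon n^{3\gamma}/\log^3n)\qquad\text{and}\qquad\Gamma\ge I\varepsilon^2n^{7\gamma}/2 .$$

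*Loss.* For a pair $k$ within $A$, the quantity $Ez_k$ is the sum of $\theta_A^2\,(E_{\nu'}\tilde E[Z_k\mid D])^q$ over the pieces containing both of its variables. These coefficients $\theta_A^2$ sum to at most 2. The same holds within $B$.

For a pair of colors, $Ez_k=0$ unless both lie in one piece. In that case $Ez_k$ is the $q$-th power of the mean product of their two signs. This mean differs from $E_{\nu'}\tilde E[X_cX_{c'}\mid D]$ by $o(1)$. Indeed, for signs $s_c,s_{c'}$, any pseudo-expectation satisfies
$$\tilde E[s_cX_c]+\tilde E[s_{c'}X_{c'}]-1\le\tilde E[s_cs_{c'}X_cX_{c'}]\le1,$$
and (b) applies.

By Lemma 8, in each piece all these $q$-th powers are at most $(3/4)^q$ in absolute value, except on the exceptional pairs and on further pairs of weight at most $\varepsilon^2n^\gamma$. Hence
$$\Pi\le2\varepsilon_1+6(3/4)^q+I\varepsilon^2n^\gamma\le\Gamma/\log^2n ,$$
and Lemma 2 concludes. □

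**Theorem 1.** *Fix $\kappa,\gamma>0$ and let $\varepsilon=n^{-\kappa}$. For all large $n$, there are randomized algorithms that achieve, with high probability, ratio $7/8+\varepsilon$ for weighted MAX 3-SAT and ratio $1/2+\varepsilon$ for weighted MAX E3-LIN, in time*
$$\exp\big(O(n^\gamma(1+\varepsilon^3h))\big).$$
*Here $h\le n$ is the least number of variables meeting all constraints on three variables.*

*Proof.* We may assume $\kappa\le1/3$. For MAX 3-SAT, fix an optimal assignment. Let $S_2$ and $S_3$ be the weights of the shorter clauses and of the 3-clauses that it satisfies. Let $W_3$ be the total weight of the 3-clauses.

Weight the objective of the Karloff–Zwick relaxation by the factors of Fact 2. Its rounding then has expected value at least $0.878S_2+\frac78S_3$, up to a negligible error. A uniform assignment has expected value at least $\frac78W_3$. If either expectation reaches $(7/8+2\varepsilon)\mathrm{OPT}$, repetition suffices.

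Otherwise, $S_2=O(\varepsilon)\mathrm{OPT}$ and $W_3\le(1+O(\varepsilon))\mathrm{OPT}$. It follows that $S_3\ge(1-O(\varepsilon))W_3$ and $W_3\ge(1-O(\varepsilon))\mathrm{OPT}$. Discard the shorter clauses and merge identical 3-clauses. Replace each 3-clause of weight $w$ by $\lfloor2n^6w/W_3\rfloor$ copies, which changes $F$ by $O(n^{-3})$.

Apply Proposition 2 with $\varepsilon\log^3n$ in place of $\varepsilon$, and with a sufficiently small constant in place of $\gamma$. The resulting assignment satisfies weight at least
$$(7/8+\Omega(\varepsilon\log n))\,W_3\ge(7/8+\varepsilon)\,\mathrm{OPT}.$$

For MAX E3-LIN, a uniform assignment suffices unless the optimum is at least a fraction $1-8\varepsilon$ of the total weight. In that case, replace each equation by its four clauses. The satisfied fraction of equations is then $(1+F)/2$, and Proposition 2 applies in the same way. □

## 6 A matching integrality gap

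Sections 3 to 5 use $x^*$ only through the feasibility of (2). They therefore show that feasibility at degree $n^{O(\gamma)}(1+\varepsilon^3h)$ implies $\max F\ge\varepsilon$. We now show that the exponent 3 in this statement cannot be increased.

**Fact 3** ([11, 22]). Suppose that the contradiction $1=-1$ cannot be derived from a system of parity equations by repeatedly multiplying two equations while keeping at most $w$ variables in each. Then some pseudo-expectation of degree $\Omega(w)$ satisfies all the equations.

**Theorem 2.** *Fix $0<\kappa<1/3$ and $0<\gamma<1-3\kappa$. For infinitely many $h$, there is an E3-LIN system on $h^{O(1)}$ variables, with $h$ variables meeting all equations, such that:*

- *no assignment satisfies more than a fraction $1/2+h^{-\kappa+o(1)}$ of the equations;*
- *a pseudo-expectation of degree $\Omega(h^{1-3\kappa-\gamma})$ satisfies all the equations.*

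*The corresponding 3-SAT formula has optimum at most $7/8+h^{-\kappa+o(1)}$, and this pseudo-expectation satisfies (2) with right-hand side zero, up to its degree.*

*Proof.* Let $\mathbb F$ be the field with $Q=2^t$ elements, and put $\chi(z)=(-1)^{\mathrm{Tr}\,z}$. Let $h=NQ$, where $N=\lceil Q^{1/\kappa-1}\rceil$. Fix a multiple $k$ of 4 with $k\ge\max(12,8/\gamma)$, and put $g(a)=(1,a,\dots,a^{k-1})$.

There are $h$ *blocks* $u$. For each block $u$ and each $a\in\mathbb F$, choose independently and uniformly a *position* $i(u,a)\in[N]$ and a shift $s(u,a)\in\mathbb F$. The equations are
$$x_{u,\ell}\;x'_{u,\ell+\lambda g(a)}\;y_{i(u,a),\lambda}=\chi(\lambda\,s(u,a)),\qquad \ell\in\mathbb F^k,\quad a,\lambda\in\mathbb F .$$
The $h$ variables $y_{i,\lambda}$ meet all of them.

*The optimum.* Fix $y$ and put $\hat y_i(z)=E_\lambda[y_{i,\lambda}\chi(\lambda z)]$. Within block $u$, the average signed value of the equations is a convolution form in $x,x'$. By Fourier analysis, it is at most $B_u/Q$, where
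$$B_u=\max_{p\in\mathbb F^k}\Big|\sum_a\hat y_{i(u,a)}\big(s(u,a)+\langle p,g(a)\rangle\big)\Big| .$$
For fixed $p$, the $Q$ terms are independent and bounded by 1. Each has second moment $1/Q$ and mean at most $1/Q$ in absolute value. Using $e^z\le1+z+z^2$ on $[-1,1]$, we get $Ee^{B_u}\le2e^2Q^k$.

The blocks are independent. A union bound over the $2^h$ choices of $y$ shows that, with high probability, $\sum_uB_u\le h(k\log Q+5)$ for all $y$. This gives the first claim.

*Expansion.* Put $s_0=h^{-\gamma}N/Q^2$. For a set of $s\le s_0$ blocks, count the draws $i(u,a)$ that repeat an earlier draw of the set. The probability that some set of size $s$ has at least $ks/4$ repeats is at most
$$h^s\binom{sQ}{ks/4}\Big(\frac{sQ}N\Big)^{ks/4}\le h^{-s}.$$
So, with high probability, in every such set at most $ks/2$ entries $(u,a)$ share their position with another entry.

*Width.* Consider a product of equations. Let $\Lambda(u,a)$ be the sum of the $\lambda$'s of its factors with indices $(u,a)$. Its right-hand side is $\prod\chi(\Lambda(u,a)s(u,a))$. Call a block *active* if $\Lambda(u,\cdot)\ne0$, and *large* if more than $k$ of these entries are nonzero.

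If all variables of block $u$ cancel, then $\sum_a\Lambda(u,a)g(a)=0$. By the Vandermonde determinant, the block is then inactive or large. If all variables $y_{i,\cdot}$ cancel, the entries $\Lambda(u,a)$ at position $i$ sum to zero.

Suppose that the product has at most $w$ variables and at most $s_0$ active blocks, of which $s$ are large. At most $w$ active blocks are not large, and their nonzero entries occupy at most $kw$ positions. By expansion, at least $ks/2$ positions carry exactly one nonzero entry of a large block. Each of these positions either is among the preceding $kw$ or carries a surviving variable. Thus $ks/2\le(k+1)w$, so $s\le3w$, and at most $4w$ blocks are active.

Take $w=\lfloor s_0/8\rfloor$. By induction, every equation derived within width $w$ has at most $4w$ active blocks. If it has no variables, the same bound with $w=0$ shows that no block is active. Its right-hand side is then 1. Fact 3 gives the second claim, since $s_0=\Theta(h^{1-3\kappa-\gamma})$.

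Finally, the formula with four clauses per equation has $f_1=f_2=0$, and the pseudo-expectation satisfies $f_3=1$. □

## 7 Discussion

For ratios polynomially close to the threshold, the exponent of the splitting method of [10] is far from optimal for MAX 3-SAT: its linear dependence on $\varepsilon$ can be made cubic. In terms of the size $h$ of a set of variables meeting all 3-clauses, Theorems 1 and 2 determine the exponent exactly for the sum-of-squares relaxation. Theorem 2 is a limitation of that relaxation, not a lower bound for all algorithms.

Our results have three further limits. First, the instances of Theorem 2 have many more than $h$ variables, so they do not show that the exponent 3 is optimal in terms of $n$. Random formulas only show that the relaxation cannot reach an exponent above 4 [17]. Second, Algorithm 1 uses as much space as time, and the factor $n^\gamma$ keeps it superpolynomial even at $\varepsilon=n^{-1/3}$. Third, the proof uses the fact that the hard instances of MAX 3-SAT are nearly satisfiable parity systems. It does not cover clauses of arbitrary length, for which the polynomial threshold itself is unknown.
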